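\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde O}

\title{Less Random, Less Accurate?\\ An $e^{\eps/k}$ Convergence Bound for Convex DP-SGD with Balanced Subsampling, and Why Its Exponent Is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Balanced Iteration Subsampling (BIS) places each of $n$ examples in exactly $k$ of $T$ batches, and often needs less noise than Poisson subsampling for the same privacy. This saving translates into accuracy if the two schemes train equally well at equal noise. That is not automatic, because the gradients of BIS are biased given the past. We prove that the privacy guarantee itself controls this bias. Suppose that worst-case accounting certifies $(\eps,\delta)$-DP, and that the losses are convex and $G$-Lipschitz on a domain of diameter $D$. Then the averaged iterate of any optimizer with average regret $R$ has expected excess empirical risk at most $e^{\eps/k}(R+2GD/\sqrt{nk})+2GD\delta$, where Poisson subsampling gives $R$. No smoothness is needed. The exponent is optimal. For every $\gamma>0$, with $k$ a large constant and $\eps/k$ of order $\log T$, we construct convex problems on which DP-SGD with step size $T^{-1/2}$ is worse under BIS than under Poisson subsampling by a factor $e^{(1-\gamma)\eps/k}$. At the same noise level, the lower bound holds for every independent-example scheme with a fixed participation count and uniform marginals. As the noise vanishes it becomes $\Omega(1/k^2)$, however large $T$ is. We also prove guarantees for strongly convex and smooth nonconvex objectives with bounded gradients.
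\end{abstract}

\section{Introduction}

Random batches do two jobs in differentially private stochastic gradient descent (DP-SGD) \cite{bst,abadi}. They hide when an example is used, which amplifies privacy. They also make each update an unbiased estimate of the full gradient, which is what convergence proofs rely on. Poisson subsampling does both.

Balanced Iteration Subsampling (BIS), also called random allocation, assigns each example to a uniformly random set of exactly $k$ of the $T$ iterations \cite{dco,fs25}. Dong and \"Ozg\"ur \cite{do} argue from low- and high-noise expansions that it is the most private independent-example scheme, and they measure noise savings of up to $9.6\%$. To turn less noise into better models, they take BIS and Poisson subsampling to be equally accurate at equal noise. The support for this premise comes from experiments and simple estimation problems \cite{chua,dco,fs26}. We know of no convergence theorem for $k$-out-of-$T$ sampling with general losses.

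There is reason for doubt. Under BIS, an example that has been used often is less likely to be used again, and the current iterate depends on which examples those are. For noiseless one-pass SGD, this dependence can prevent convergence on a convex training objective \cite{klms}. This paper addresses the resulting question: \emph{how much accuracy can be lost by eliminating participation variance?}

For convex losses, the answer is governed by the factor $e^{\eps/k}$. The proof has two steps. First, the likelihood ratio of BIS is an elementary symmetric polynomial. Maclaurin's inequality then shows that, from the optimizer's point of view, an example is undersampled by at most the $k$-th root of its likelihood ratio. Second, convexity splits the progress of each step into nonnegative per-example terms and a small linear term. A multiplicative error in the sampling rates therefore costs only a multiplicative factor in the final risk.

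The loss is real in the worst case. We build convex losses that detect each participation through the noise, and then raise the loss of the examples that will not return. In particular, the equal-accuracy premise fails in the limit $\sigma\to0$, where the privacy advantage of BIS is clearest.

The paper has three main results.
\begin{itemize}
\item \textbf{Privacy implies convergence.} For convex Lipschitz losses on a bounded domain, every regret-based guarantee for Poisson subsampling holds for $(\eps,\delta)$-private BIS, up to the factor $e^{\eps/k}$ and additive terms of order $1/\sqrt{nk}$ and $\delta$ (Theorem~\ref{thm:upper}). For projected SGD with growing batch size, the total loss is $1+o(1)$ as $T\to\infty$ whenever $\eps\le(\ln T)/5$ and $\delta\le1/T$ (Corollary~\ref{cor:free}).
\item \textbf{The exponent is optimal.} The factor cannot be replaced by $e^{c\eps/k}$ for any $c<1$. The examples have $k$ a large constant, $\eps/k=\Theta(\log T)$, and step size $T^{-1/2}$ (Corollary~\ref{cor:tight}).
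\item \textbf{No fixed-count scheme avoids the cost.} The same instances defeat every independent-example scheme with exactly $k$ participations and uniform marginals (Theorem~\ref{thm:lower}). In the regime just described, BIS has the best convergence exponent of any such scheme, up to a gap that vanishes as $k$ grows.
\end{itemize}

Several ingredients come from earlier work. Comparing the law of an iterate with its law given the next sampled index is the approach of Nagaraj, Jain and Netrapalli \cite{njn}, who control the difference through smoothness. We control it through privacy, in the spirit of adaptive data analysis \cite{dfhprr}. Feldman and Shenfeld \cite{fs25} bound posterior participation probabilities from above to prove privacy, whereas we need them from below. The split into nonnegative and linear terms is adapted from Carmon, Livni and Yehudayoff \cite{cly}. The closest lower bound is the noiseless one of Koren et al.\ \cite{klms}. Our construction uses nearly orthogonal codewords \cite{feldman} and the device of writing information about the sample into fresh subspaces \cite{akl,ssk}. Its new feature is that it works through Gaussian noise, at the noise levels needed to match the upper bound.

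\section{Background}

\subsection{Subsampling Schemes}

Fix integers $1\le k<T$. Let $p=k/T$, and let $B=np$ be the expected batch size.

\begin{definition}[Fixed-Count Schemes]
An \emph{independent-example scheme} draws patterns $x_1,\dots,x_n\in\{0,1\}^T$ independently from one distribution, and uses the batches $S_t=\{i:x_{it}=1\}$. We always require uniform marginals, $\E x_{it}=p$. The scheme is \emph{fixed-count} if every pattern has exactly $k$ ones.
\end{definition}

Poisson subsampling has independent coordinates. BIS is the uniform distribution on patterns with $k$ ones.

We minimize $F=\frac1n\sum_i f_i$ over a closed convex set $\Theta\subseteq\R^d$. We write $\nabla f_i$ for a fixed measurable choice of subgradient, and $\nabla F=\frac1n\sum_i\nabla f_i$. All subgradients on $\Theta$ have norm at most $G$, so clipping at $G$ has no effect. Iteration $t$ releases
\[
\hat g_t=\frac1B\Big(\sum_{i\in S_t}\nabla f_i(\theta_t)+G\sigma Z_t\Big),\qquad Z_t\sim\mathcal N(0,I_d).
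\]
An \emph{optimizer} is any rule that chooses $\theta_t\in\Theta$ from $\hat g_1,\dots,\hat g_{t-1}$ and its own independent randomness. Its averaged iterate is $\bar\theta=\frac1T\sum_{t=1}^T\theta_t$. Since $|S_t|$ is binomial under every scheme above,
\[
\E\|\hat g_t\|^2\le V:=G^2\Big(1+\frac1B+\frac{\sigma^2d}{B^2}\Big).
\]

\subsection{The Privacy Guarantee of BIS}

Let $\sigma>0$ and $Q=\mathcal N(0,\sigma^2I_T)$. Let $P$ be the law of $y=x+\sigma W$, where $x$ is a BIS pattern and $W\sim\mathcal N(0,I_T)$. This is the worst-case pair under zero-out adjacency \cite{do,fs25}. Write $E_j(w)$ for the average of all products of $j$ distinct coordinates of $w$, with $E_0=1$. Then
\[
\frac{dP}{dQ}(y)=E_k(w_1,\dots,w_T),\qquad w_t=\exp\Big(\frac{2y_t-1}{2\sigma^2}\Big).
\]
Under $Q$ the weights $w_t$ are independent, with mean $1$ and variance $\lambda:=e^{1/\sigma^2}-1$.

We call BIS \emph{$(\eps,\delta)$-private}, for $\eps\ge0$, if $P(A)\le e^\eps Q(A)+\delta$ and $Q(A)\le e^\eps P(A)+\delta$ for all events $A$. This is what the BIS accountants of \cite{dco,do,fs25,fs26} certify. The first inequality is equivalent to
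\begin{equation}\label{eq:dp}
\E_Q\big(E_k(w)-e^\eps\big)_+\le\delta .
\end{equation}

\subsection{The Poisson Benchmark}

In the \emph{convex setting}, each $f_i:\R^d\to\R$ is convex and $\Theta$ has diameter at most $D$. Let $\theta^*$ minimize $F$ on $\Theta$, and put $F^*=F(\theta^*)$. An optimizer has \emph{average regret at most $R$} if
\[
\frac1T\sum_{t=1}^T\E\ip{\hat g_t}{\theta_t-\theta^*}\le R .
\]
Under Poisson subsampling $\hat g_t$ is conditionally unbiased, so $\E F(\bar\theta)-F^*\le R$.

Projected SGD is the rule $\theta_{t+1}=\Pi_\Theta(\theta_t-\eta\hat g_t)$. Telescoping $\|\theta_t-\theta^*\|^2$ shows that under every scheme its average regret is at most
\begin{equation}\label{eq:sgd}
R_{\rm SGD}=\frac{D^2}{2\eta T}+\frac{\eta V}{2}\ \ge\ D\sqrt{V/T}.
\end{equation}

\section{Privacy Controls the Bias of BIS}

\begin{theorem}[Convergence from Privacy]\label{thm:upper}
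In the convex setting, run any optimizer with BIS and $\sigma>0$. Suppose its average regret is at most $R$, and put $R'=R+2GD/\sqrt{nk}$. If BIS is $(\eps,\delta)$-private, then
\begin{equation}\label{eq:main}
\E F(\bar\theta)-F^*\le e^{\eps/k}R'+2GD\delta .
\end{equation}
With no privacy assumption,
\begin{equation}\label{eq:main2}
\E F(\bar\theta)-F^*\le R'+\sqrt{2GDR'\lambda/T}.
\end{equation}
\end{theorem}

\subsection{What the Iterate Knows About the Next Batch}

Fix an example $i$ and an iteration $t$. Let $\pi$ be the law of $\theta_t$, and let $\pi'$ be its law given $x_{it}=1$. Under Poisson subsampling these laws coincide. To compare them under BIS, we first use the standard reduction to scalar observations; see, for example, \cite{cgst}. This subsection does not use convexity.

\begin{lemma}\label{lem:reduce}
The run can be realized so that $\theta_t$ is a function of $(y_1,\dots,y_{t-1})$ and $U$, where $y=x_i+\sigma W$ and $U$ is independent of $(x_i,W)$.
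\end{lemma}

\begin{proof}
Put $g_s=\nabla f_i(\theta_s)/G$, so that $\|g_s\|\le1$. Generate $Z_s=W_sg_s+(I-g_sg_s^\top)^{1/2}Z_s'$ with a fresh standard Gaussian vector $Z_s'$. Given the past and all patterns, $Z_s$ is standard Gaussian. Moreover,
\[
x_{is}g_s+\sigma Z_s=y_sg_s+\sigma(I-g_sg_s^\top)^{1/2}Z_s' .
\]
Let $U$ consist of the other patterns, the vectors $Z_s'$, and the optimizer's randomness. The claim follows by induction on $s$.
\end{proof}

Group privacy multiplies $\eps$ by the size of the group. The next proposition goes in the opposite direction: the guarantee for $k$ participations yields a $k$ times stronger guarantee for one of them.

\begin{proposition}[One Participation Costs $\eps/k$]\label{prop:root}
If \eqref{eq:dp} holds, then every measurable $\phi:\Theta\to[0,1]$ satisfies
\[
\E_\pi\phi\le e^{\eps/k}\,\E_{\pi'}\phi+\delta .
\]
\end{proposition}

\begin{proof}
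Let $w_{-t}$ be the vector of weights other than $w_t$, and put $L_1=E_{k-1}(w_{-t})$ and $L_0=E_k(w_{-t})$. These are the densities of $y_{-t}$ relative to $Q$, given $x_{it}=1$ and $x_{it}=0$ respectively. The unconditional density is $L=pL_1+(1-p)L_0$. We claim that
\begin{equation}\label{eq:root}
L_1\ge\min\{L,\,L^{1-1/k}\}.
\end{equation}
For $k=1$ this holds because $L_1=1$. For $k\ge2$, Maclaurin's inequality \cite[Theorem 52]{hlp} states that $E_k^{1/k}\le E_{k-1}^{1/(k-1)}$ on positive vectors, so $L_0\le L_1^{k/(k-1)}$. If $L_1\le1$, it follows that $L\le L_1$. If $L_1>1$, it follows that $L\le L_1^{k/(k-1)}$. This proves \eqref{eq:root}.

By \eqref{eq:root}, $e^{\eps/k}L_1\ge L$ when $L\le e^\eps$, and $e^{\eps/k}L_1\ge e^\eps$ when $L>e^\eps$. Hence
\[
L\le e^{\eps/k}L_1+(L-e^\eps)_+ .
\]
By Lemma~\ref{lem:reduce}, averaging $\phi(\theta_t)$ over $U$ gives a function of $y_{-t}$ with values in $[0,1]$. Multiply the last inequality by this function and integrate against $Q$. Since $L=\E_Q[E_k(w)\mid y_{-t}]$, Jensen's inequality and \eqref{eq:dp} give $\E_Q(L-e^\eps)_+\le\delta$.
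\end{proof}

We also need a second-moment comparison. Recall that $\chi^2(\pi\|\pi')=\E_{\pi'}(d\pi/d\pi'-1)^2$, and that by Cauchy--Schwarz
\begin{equation}\label{eq:cs}
|\E_\pi\phi-\E_{\pi'}\phi|^2\le\chi^2(\pi\|\pi')\,\E_{\pi'}\phi^2 .
\end{equation}

\begin{lemma}\label{lem:chi}
We have $\chi^2(\pi\|\pi')\le\lambda/T$ and $\chi^2(\pi'\|\pi)\le\lambda/(T-t+1)$.
\end{lemma}

\begin{proof}
Draw a uniform $(k-1)$-subset $J$ of $[T]\setminus\{t\}$. Adding $t$ to $J$ gives the conditional law of the pattern. For the unconditional law, add $t$ with probability $p$, and otherwise add a uniform element outside $J\cup\{t\}$. Each such element is added with probability $(1-p)/(T-k)=1/T$.

The density of the unconditional law of $(J,y_{<t})$ relative to the conditional law is therefore
\[
\Lambda=1+\frac1T\sum_{s<t,\ s\notin J}(w_s-1)\ \ge\ \frac{T-t+1}{T}.
\]
Under the conditional law, $\E(\Lambda-1)^2\le\lambda/T$, and so $\E[(\Lambda-1)^2/\Lambda]\le\lambda/(T-t+1)$. These are the two $\chi^2$ divergences for $(J,y_{<t})$. Lemma~\ref{lem:reduce} and data processing complete the proof.
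\end{proof}

\subsection{From Sampling Rates to Excess Risk}

Applied to a general bounded function, Proposition~\ref{prop:root} leaves an additive error of order $\eps/k$, which does not shrink as training converges. We apply it instead to nonnegative functions that vanish at the optimum.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By optimality, there are subgradients $g_i^*\in\partial f_i(\theta^*)$ whose mean $g^*$ satisfies $H_0(\theta):=\ip{g^*}{\theta-\theta^*}\ge0$ on $\Theta$. Define
\[
H_i(\theta)=\ip{\nabla f_i(\theta)-g_i^*}{\theta-\theta^*}.
\]
Subgradients of a convex function are monotone, so $0\le H_i\le2GD$. Also $\ip{\nabla F(\theta)}{\theta-\theta^*}=H_0(\theta)+\frac1n\sum_iH_i(\theta)$.

Expanding $\hat g_t$ gives
\begin{equation}\label{eq:split}
\E\ip{\hat g_t}{\theta_t-\theta^*}=A_t+\E\ip{\xi_t}{\theta_t-\theta^*},
\end{equation}
where
\[
A_t=\E H_0(\theta_t)+\frac1n\sum_i\E[H_i(\theta_t)\mid x_{it}=1],\qquad
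\xi_t=\frac1B\sum_i(x_{it}-p)g_i^* .
\]

\emph{The nonnegative terms.} Apply Proposition~\ref{prop:root} to each $H_i/(2GD)$. Alternatively, apply Lemma~\ref{lem:chi} and \eqref{eq:cs}, using $H_i^2\le2GDH_i$. Averaging over $i$ gives
\begin{equation}\label{eq:nonneg}
\E\ip{\nabla F(\theta_t)}{\theta_t-\theta^*}\le
\min\Big\{e^{\eps/k}A_t+2GD\delta,\ \ A_t+\sqrt{2GDA_t\lambda/T}\Big\}.
\end{equation}

\emph{The linear term.} Condition on the earlier batches, the earlier noise and the optimizer's randomness. These determine $\theta_t$, and the conditional mean of $x_{it}$ is
\[
q_{it}=\frac{k-\sum_{s<t}x_{is}}{T-t+1}.
\]
The variables $q_{it}$ are independent across $i$ and have mean $p$. The hypergeometric variance formula gives
\[
\operatorname{Var}q_{it}=\frac{p(1-p)(t-1)}{(T-1)(T-t+1)}\le\frac{p}{T-t+1}.
\]
The vectors $g_i^*$ are deterministic, so Cauchy--Schwarz yields
\begin{equation}\label{eq:linear}
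|\E\ip{\xi_t}{\theta_t-\theta^*}|\le s_t\sqrt{\E\|\theta_t-\theta^*\|^2},
\qquad s_t^2=\frac{G^2}{B(T-t+1)}.
\end{equation}

Since $\frac1T\sum_ts_t\le2G/\sqrt{BT}$ and $BT=nk$, equations \eqref{eq:split} and \eqref{eq:linear} give $\frac1T\sum_tA_t\le R'$. Now average \eqref{eq:nonneg} over $t$, and use the convexity of $F$ and the concavity of the square root.
\end{proof}

\subsection{Strongly Convex and Nonconvex Objectives}

Because the comparison is multiplicative, it also preserves fast rates.

\begin{proposition}[Strongly Convex Objectives]
In the convex setting, let $F$ be $\mu$-strongly convex on $\Theta$, and let BIS be $(\eps,\delta)$-private. Projected SGD with steps $\eta_t=2e^{\eps/k}/(\mu t)$ satisfies
\[
\E F(\bar\theta)-F^*\le\frac{2e^{2\eps/k}V(1+\ln T)}{\mu T}+2GD\delta .
\]
\end{proposition}

\begin{proof}
Put $c=e^{-\eps/k}$, $r_t=\E\|\theta_t-\theta^*\|^2$ and $\Delta_t=\E F(\theta_t)-F^*$. Strong convexity and \eqref{eq:nonneg} give $A_t\ge c(\Delta_t+\mu r_t/2-2GD\delta)$. Also $s_t\sqrt{r_t}\le c\mu r_t/4+s_t^2/(c\mu)$. Using \eqref{eq:split} and \eqref{eq:linear}, insert both bounds into
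\[
r_{t+1}\le r_t-2\eta_t\E\ip{\hat g_t}{\theta_t-\theta^*}+\eta_t^2V .
\]
This gives
\[
c\Delta_t\le\frac{c\mu}{4}\big((t-1)r_t-tr_{t+1}\big)+\frac{V/t+s_t^2}{c\mu}+2cGD\delta .
\]
Sum over $t$ and use $G^2/B\le V$.
\end{proof}

Without convexity we obtain an additive bound.

\begin{proposition}[Smooth Nonconvex Objectives]\label{prop:nonconvex}
Let $\Theta=\R^d$, let each $f_i$ be differentiable with $\|\nabla f_i\|\le G$, and let $F$ be $\beta$-smooth with $F(\theta_1)-\inf F\le\Delta$. Put $R_{\rm nc}=\Delta/(\eta T)+\beta\eta V/2$. SGD with BIS, noise $\sigma>0$ and step size $\eta$ satisfies
\[
\Big(\frac1T\sum_t\E\|\nabla F(\theta_t)\|^2\Big)^{1/2}\le\sqrt{R_{\rm nc}}+G\sqrt{\frac{\lambda(1+\ln T)}{T}} .
\]
\end{proposition}

\begin{proof}
Smoothness gives $\frac1T\sum_t\E\ip{\nabla F(\theta_t)}{\hat g_t}\le R_{\rm nc}$. Apply \eqref{eq:cs}, with $\pi$ and $\pi'$ exchanged, to $\phi=\ip{\nabla F}{\nabla f_i}$. By Lemma~\ref{lem:chi},
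\[
\E\ip{\nabla F(\theta_t)}{\hat g_t}\ge\E\|\nabla F(\theta_t)\|^2-G\sqrt{\frac{\lambda\,\E\|\nabla F(\theta_t)\|^2}{T-t+1}} .
\]
Let $X$ be the left side of the claim. Averaging and Cauchy--Schwarz give $X^2\le R_{\rm nc}+XG\sqrt{\lambda(1+\ln T)/T}$, which implies the claim.
\end{proof}

For Poisson subsampling the same argument gives $\sqrt{R_{\rm nc}}$.

\subsection{When Does BIS Keep the Poisson Guarantee?}

By \eqref{eq:sgd}, the term $2GD/\sqrt{nk}$ is at most $2R_{\rm SGD}/\sqrt{B+1}$. So with large batches and negligible $\delta$, BIS loses almost nothing when $\eps/k$ is small. The same is true for every $k$ when the run is long and $\eps$ is moderate.

\begin{corollary}\label{cor:free}
Let $T\to\infty$, and let BIS be $(\eps,\delta)$-private with $\eps\le(\ln T)/5$ and $\delta\le1/T$. Uniformly in $k$, projected SGD in the convex setting satisfies
\[
\E F(\bar\theta)-F^*\le(1+o(1))\Big(1+\frac{2}{\sqrt{B+1}}\Big)R_{\rm SGD}.
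\]
For fixed positive $G,\beta,\Delta$, the bound in Proposition~\ref{prop:nonconvex} is $(1+o(1))\sqrt{R_{\rm nc}}$.
\end{corollary}

\begin{proof}
Let $\tau=\sqrt{4.4\ln T}$. The event $\{\max_ty_t>\sigma\tau\}$ has $Q$-probability at most $T^{-1.2}$, so its $P$-probability is at most $2/T$. Its $P$-probability is also at least $\Pr(\mathcal N(0,1)>\tau-1/\sigma)$. Hence
\[
1/\sigma\le\big(\sqrt{4.4}-\sqrt2+o(1)\big)\sqrt{\ln T},
\]
and $\lambda\le T^{0.47}$ for large $T$. Apply \eqref{eq:main2} with $R'\ge GD/\sqrt T$. For the second claim, use $R_{\rm nc}\ge G\sqrt{2\beta\Delta/T}$.
\end{proof}

Of the 61 configurations in Table~1 of \cite{do}, 44 have $\eps/k\le0.1$, so that $e^{\eps/k}<1.11$. The configuration with the largest noise saving has $e^{\eps/k}\approx14.4$. There, \eqref{eq:main} preserves the rate but does not certify a net gain.

Dong and \"Ozg\"ur found empirically that $\eps/k$ is the main predictor of the noise saving. We now show that the dependence of \eqref{eq:main} on this same ratio is unavoidable.

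\section{A Matching Lower Bound for Every Fixed-Count Scheme}

\begin{theorem}[Cost of a Fixed Count]\label{thm:lower}
There is an absolute integer constant $C_0$ with the following property. Let $0<\kappa\le1/10$ and $T\ge\max\{50k,1/\kappa\}$. Let $\sigma\in[0,1]$ satisfy
\[
ke^{-\kappa^2/(2\sigma^2)}\le\frac1{10},\qquad
\alpha:=Te^{-(1-7\kappa)^2/(2\sigma^2)}\le\frac1{10}.
\]
Put $\vartheta=\min\{1,1/(10\alpha\sqrt T)\}$. For $\sigma=0$, read both exponentials as $0$ and $\vartheta$ as $1$.

Then there are $n=T^{C_0}$ convex $1$-Lipschitz losses in dimension $d=O(nT^3)$ for which projected SGD on the unit ball, with $G=1$, $\theta_1=0$ and $\eta=T^{-1/2}$, satisfies
\[
\E F(\bar\theta)-F^*\ge\frac{\kappa^2\vartheta}{512k^2}
\]
under every fixed-count scheme. On the same losses, Poisson subsampling gives $\E F(\bar\theta)-F^*\le3/\sqrt T$ at every noise multiplier up to $T$.
\end{theorem}

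With $\kappa=1/10$ and $\sigma$ small enough, we have $\vartheta=1$. The error is then $\Omega(1/k^2)$, however large $T$ is.

\subsection{The Construction}

Let $h=\eta/B$. This is the distance that one example can move the iterate in one step. Let $M=\eta n^{-0.7}$, and fix a set $I\subseteq[n]$ of $\lceil\vartheta n\rceil$ examples. Note that $\vartheta\ge T^{-1/2}$.

For each $A\subseteq I$, choose a unit vector $u_A\in\R^N$ with $N=4nT^2$, such that $|\ip{u_A}{u_{A'}}|\le1/T$ whenever $A\ne A'$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

The parameter $\theta$ has four kinds of coordinates:
\begin{itemize}
\item two \emph{sensors} $a_{i0},a_{i1}$ per example, which register participations at even and odd steps;
\item $k$ \emph{latches} $m_{i1},\dots,m_{ik}$ per example, which count the registered participations;
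\item a \emph{clock} $c_s\in\R$ per step, which marks that step as finished;
\item a \emph{page} $v_s\in\R^N$ per step, which records the examples whose last latch is set.
\end{itemize}
The losses are $f_i=\mathsf{Reset}+\mathsf{Latch}+\mathsf{Write}_i+\mathsf{Trap}_i$. With $a$ the vector of all sensors,
\begin{align*}
\mathsf{Reset}&=\max_{\|z\|\le\kappa}\Big\{\ip za-\frac\eta2\|z\|^2\Big\},\\
\mathsf{Latch}&=n^{-0.6}\sum_{l=1}^n\ \max_{e\in\{0,1\},\,j\in[k]}\Big(a_{le}-(1-6\kappa)h-jn^{-1.05}-n^{-0.1}m_{lj}\Big)_+,\\
\mathsf{Write}_i&=\max_{s\in[T],\,A\subseteq I}\Big\{-(1-4\kappa)a_{i,\,s\bmod2}-sn^{-0.4}\\
&\hspace{7em}+n^{-0.75}\sum_{l\in A}\Big(m_{lk}-\frac M2\Big)-\kappa c_s-\kappa\ip{u_A}{v_s}\Big\},\\
\mathsf{Trap}_i&=\kappa\eta\sum_{s=1}^T\ \max_{A\subseteq I,\ A\ni i}\Big(\ip{u_A}{v_s}-\frac{3\kappa\eta}{T}\Big)_+ .
\end{align*}
For $i\notin I$, set $\mathsf{Trap}_i=0$. Subgradients break ties in one fixed order.

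Every term is convex. The four Lipschitz constants are at most
\[
\kappa,\qquad \sqrt2\,n^{-0.1},\qquad 1-4\kappa+\sqrt2\,\kappa+n^{-0.25},\qquad \kappa,
\]
and their sum is below $1$ for large $C_0$. When $\|a\|\le\kappa\eta$, the gradient of $\mathsf{Reset}$ is $a/\eta$.

\subsection{Following the Trajectory}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The Poisson bound follows from \eqref{eq:sgd} with $D=2$, because $V\le2$ for large $C_0$ at every noise multiplier up to $T$.

Below, $\tO$ hides a factor $(T\ln n)^{O(1)}$ with an absolute exponent. Each of $k,\kappa,\eta,\vartheta$ and $nh$ lies between $1/T$ and $T$. We choose $C_0$ so large that $n^{0.01}$ exceeds all hidden factors. Quantities with different powers of $n$ are then ordered by those powers.

\medskip\noindent\textbf{Step 1: A likely event.}
Put $\rho_t=|S_t|/B$, and let $\nu_{iet}$ be the coordinate of $-\sigma Z_t$ at sensor $a_{ie}$. Call example $i$ \emph{quiet} if $\nu_{iet}<1-7\kappa$ for all $e,t$. Call it \emph{good} if
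\begin{itemize}
\item it is quiet;
\item $\nu_{i,t\bmod2,t}>-\kappa$ at each of its $k$ participations; and
\item it does not participate in the last $\lfloor T/(2k)\rfloor$ steps.
\end{itemize}
Use the bound $\Pr(\mathcal N(0,1)\ge z)\le\frac12e^{-z^2/2}$ for $z\ge0$, together with uniform marginals. An example fails to be quiet with probability at most $\alpha$. It is good with probability at least $1-\frac1{10}-\frac1{10}-\frac12=0.3$. These events are independent across examples.

By Hoeffding's inequality and a union bound, the following all hold with probability at least $1/2$:
\begin{itemize}
\item $|\rho_t-1|=\tO(n^{-1/2})$ for all $t$;
\item every coordinate of every $Z_t$ is at most $\ln n$ in absolute value;
\item $I$ contains at most $n/(8\sqrt T)$ examples that are not quiet, and at least $0.28\,\vartheta n$ good ones.
\end{itemize}
We work on this event. The accumulated Gaussian noise is then $\tO(n^{-1})$ in each coordinate, and has norm $\tO(n^{-1/2})$ on each page.

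\medskip\noindent\textbf{Step 2: The invariants.}
Step 4 will declare a few examples \emph{corrupted}, and they remain so afterward. Initially none is. We prove the following statements about $\theta_t$ by induction.
\begin{enumerate}
\item[(a)] All sensors have absolute value at most $3\eta n^{-0.6}$, and all latches at most $3tM$.
\item[(b)] Each latch of an uncorrupted example is either \emph{unset}, meaning that it contains only accumulated noise, or \emph{set}, meaning that it lies within $M/4$ of $M$. Its latches are set in the order $1,\dots,k$.
\item[(c)] For $s\ge t$, the clock $c_s$ and page $v_s$ contain only noise. For $s<t$ there is a set $A_s\subseteq I$ such that, apart from noise, $c_s=\rho_s\kappa\eta$ and $v_s=\ell_su_{A_s}$. The amplitude $\ell_s$ may change with $t$, but lies in $[\kappa\eta/2,2\kappa\eta]$.
\end{enumerate}
These hold at $t=1$. We verify them for each update before projection. They imply $\|\theta\|<1$, so the projection never acts. They also imply $\|a\|\le\kappa\eta$.

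\medskip\noindent\textbf{Step 3: The clock selects the current page.}
Consider the affine pieces of $\mathsf{Write}_i$ at $\theta_t$. By (a) and (c), a piece with $s\ge t$ has value $-sn^{-0.4}+\tO(n^{-0.45})$. A piece with $s<t$ has value at most
\[
-\kappa^2\eta(\rho_s-2/T)+\tO(n^{-0.45})\le-\kappa^2\eta/2 .
\]
The maximum is therefore attained at $s=t$. The maximizing set does not depend on $i$, and we call it $A_t$. The update adds $\rho_t\kappa\eta$ to $c_t$ and $\rho_t\kappa\eta\,u_{A_t}$ to $v_t$.

\medskip\noindent\textbf{Step 4: Almost all latches are read correctly.}
Let $A^*=\{l\in I:m_{lk}>M/2\}$. Comparing the pieces for $A_t$ and $A^*$ gives
\[
n^{-0.75}\sum_{l\in A_t\triangle A^*}\Big|m_{lk}-\frac M2\Big|\le2\kappa\|v_t\|=\tO(n^{-1/2}).
\]
By (b), each uncorrupted example in this sum contributes at least $M/4$. So there are $\tO(n^{0.95})$ of them, and we declare them corrupted. Summed over all steps, the number of corrupted examples is still $\tO(n^{0.95})$. An uncorrupted example in $I$ belongs to $A_t$ exactly when its last latch is set.

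\medskip\noindent\textbf{Step 5: The latches count participations.}
Say that a sensor \emph{fires} at step $t$ if the subgradient of $\mathsf{Latch}$ uses one of its pieces. The sensor update is
\begin{equation}\label{eq:sensor}
a_{ie}\leftarrow(1-\rho_t)a_{ie}+h\big((1-4\kappa)x_{it}\mathbf 1[e\equiv t\bmod 2]+\nu_{iet}\big)-\rho_t\eta n^{-0.6}\,\mathbf 1[a_{ie}\text{ fires}].
\end{equation}
The first term is $\tO(n^{-1.1})$, which is negligible compared with $\kappa h$. A latch changes by at most $\rho_tM+\rho_t\eta n^{-0.75}+h\ln n\le3M$ per step. This proves (a).

Consider an uncorrupted example. By \eqref{eq:sensor}, its sensors are at most $h(2+\ln n)$. A set latch subtracts at least $\frac34\eta n^{-0.8}$ from its pieces, so those pieces are negative. An unset latch changes its pieces by $\tO(n^{-1.1})$, far less than the spacing $n^{-1.05}$.

A firing therefore selects the first unset latch and raises it by $\rho_tM$. The term $\mathsf{Write}$ touches only the last latch, and only after it is set. It lowers that latch by at most $2T\eta n^{-0.75}$ in total, which is negligible compared with $M$. This proves (b).

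Now suppose the example is also quiet. The offsets $jn^{-1.05}$ are negligible compared with $\kappa h$. By \eqref{eq:sensor}, sensor $e$ can fire at step $t+1$ only if $x_{it}=1$ and $e\equiv t\bmod2$. Setting the last latch thus requires $k$ participations. Since the scheme is fixed-count,
\begin{equation}\label{eq:gone}
\text{a quiet, uncorrupted member of $A_s$ never participates after step $s$.}
\end{equation}

Finally, suppose the example is good and $x_{it}=1$. By parity, sensor $t\bmod2$ does not fire at step $t$. So \eqref{eq:sensor} leaves it above $(1-5\kappa)h-\tO(n^{-1.1})$. Fewer than $k$ firings have been caused by earlier participations, so an unset latch remains, and the sensor fires at step $t+1$. Consequently,
\begin{equation}\label{eq:caught}
\text{a good, uncorrupted example in $I$ lies in $A_s$ for all }s\ge T-\lfloor T/(2k)\rfloor+2 .
\end{equation}

\medskip\noindent\textbf{Step 6: The pages survive.}
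On a page that contains only noise, every trap is inactive. Consider a page $s<t$.

If $i\notin A_s$, then every $A\ni i$ has $\ip{u_A}{v_s}\le2\kappa\eta/T+\tO(n^{-1/2})$, so $\mathsf{Trap}_i$ is inactive on this page. If $i\in A_s$, its gradient on this page is exactly $\kappa\eta\,u_{A_s}$. Thus each later participation of a member of $A_s$ lowers $\ell_s$ by $h\kappa\eta$, and nothing else changes $\ell_s$.

By \eqref{eq:gone} and Steps 1 and 4, at most $n/(4\sqrt T)$ members of $A_s$ return. Each returns at most $k$ times, and $hk=\sqrt T/n$. The total decrease is therefore at most $\kappa\eta/4$. Since $\ell_s$ starts at $\rho_s\kappa\eta$, this proves (c) and closes the induction.

\medskip\noindent\textbf{Step 7: The excess risk.}
Form $\theta'$ from $\bar\theta$ by replacing each $\bar c_s$ with $\bar c_s+\|\bar v_s\|$ and each page with zero. Then $\|\theta'\|\le4\kappa+\tO(n^{-0.1})<1$. This change leaves $\mathsf{Reset}$ and $\mathsf{Latch}$ unchanged, increases no piece of any $\mathsf{Write}_i$, and makes every trap zero. Hence
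\[
F(\bar\theta)-F^*\ge F(\bar\theta)-F(\theta')\ge\frac1n\sum_i\mathsf{Trap}_i(\bar\theta).
\]

Page $s$ has been written in $T-s$ of the $T$ iterates. By (c),
\[
\ip{u_{A_s}}{\bar v_s}-\frac{3\kappa\eta}{T}\ge\frac{\kappa\eta}{2T}(T-s-8).
\]
Put $J=\lfloor T/(2k)\rfloor-2$. Since $T\ge50k$, we have $J-8\ge T/(4k)$. By \eqref{eq:caught}, each good, uncorrupted $i\in I$ satisfies
\[
\mathsf{Trap}_i(\bar\theta)\ge\frac{\kappa^2}{2T^2}\sum_{j=0}^{J}(j-8)_+\ge\frac{\kappa^2(J-8)^2}{4T^2}\ge\frac{\kappa^2}{64k^2}.
\]
There are at least $\vartheta n/4$ such examples. The excess risk is always nonnegative, and the event of Step 1 has probability at least $1/2$. The theorem follows.
\end{proof}

\subsection{Optimality of the Exponent}

It remains to express the lower bound in terms of the privacy parameters.

\begin{corollary}\label{cor:tight}
Fix $0<\gamma<b<1/2$, a constant $C\ge1$, and an integer $k>6C/\gamma^2$. Set
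\[
\frac1{2\sigma^2}=(1+b)\ln T,\qquad \eps=(b+\gamma)k\ln T,\qquad \delta=T^{-C}.
\]
For all sufficiently large $T$, BIS is $(\eps,\delta)$-private. Moreover, there is an instance of Theorem~\ref{thm:lower} on which projected SGD with $\eta=T^{-1/2}$ has $R_{\rm SGD}\le3/\sqrt T$, while every fixed-count scheme at this noise level gives
\[
\E F(\bar\theta)-F^*\ge T^{b-\gamma}/\sqrt T .
\]
\end{corollary}

\begin{proof}
Choose $\kappa\le1/10$ with $(1-7\kappa)^2(1+b)\ge1+b-\gamma/2$. Then $\alpha\le T^{-b+\gamma/2}$, and the hypotheses of Theorem~\ref{thm:lower} hold for large $T$. We get $\vartheta\ge T^{b-\gamma/2-1/2}/10$, which gives the stated error.

For privacy, write $L=E_k(w)$. It suffices to show that $P(L>e^\eps)\le\delta$ and $Q(L<e^{-\eps})\le\delta$.

Under $P$, condition on the set $S$ of participations and on $y_S$. The other weights are independent with mean one. A uniform $k$-subset contains a given set $J$ with probability at most $p^{|J|}$. Therefore
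\[
\E_P[L\mid S,y_S]\le\sum_{J\subseteq S}p^{|J|}\prod_{t\in J}w_t=\prod_{t\in S}(1+pw_t).
\]
Let $\omega=\gamma/3$. For $t\in S$, we have $\E w_t^\omega=T^{(1+b)\omega(1+\omega)}$. Jensen's inequality and $(1+z)^\omega\le1+z^\omega$ give
\[
\E_PL^\omega\le(2k)^k\,T^{k\omega(b+(1+b)\omega)} .
\]
Since $(1+b)\omega\le\gamma/2$, Markov's inequality gives $P(L>e^\eps)\le(2k)^kT^{-k\gamma^2/6}$. This is at most $\delta$ for large $T$.

Under $Q$, each coordinate exceeds $1/(1+b)$ with probability $T^{-1/(1+b)+o(1)}$. By a Chernoff bound, at least $k$ coordinates do so, except with probability $\exp(-T^{\Omega(1)})\le\delta$. Each of them has $w_t\ge T^{1-b}$. Hence $L\ge T^{k(1-b)}/\binom Tk\ge T^{-bk}\ge e^{-\eps}$.
\end{proof}

Here $e^{\eps/k}=T^{b+\gamma}$, while the loss relative to Poisson subsampling is at least $T^{b-\gamma}/3$. Since $\gamma$ is arbitrary, \eqref{eq:main} fails with $e^{c\eps/k}$ in place of $e^{\eps/k}$ for every $c<1$. It fails even if the right side is multiplied by an arbitrary function of $k$, and even if we require $\delta\le n^{-2}$.

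The two theorems also compare the fixed-count schemes with one another. Keep these values of $\sigma$ and $\eta$, and consider convex $1$-Lipschitz problems on the unit ball with $V\le2$. BIS has error $O(T^{b+\gamma-1/2})$ on all of them, and every fixed-count scheme has error at least $T^{b-\gamma-1/2}$ on one of them.

\section{Conclusion}

For convex Lipschitz problems, the noise that makes BIS private also makes it converge. Regret-based Poisson guarantees carry over with a factor $e^{\eps/k}$ and two small additive terms. The exponent of this factor is optimal, and at very low noise a fixed participation count can prevent convergence.

These results concern worst-case guarantees for the training objective. They do not compare the schemes on an individual problem, and they do not address test error or clipping bias. The lower bound uses large nonsmooth instances, uniform averaging, and the step size that is standard for Poisson subsampling. We leave open how much of the loss a different optimizer can recover, and whether the additive term in the nonconvex bound is necessary.

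\begin{thebibliography}{99}
\bibitem{abadi} M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang. Deep learning with differential privacy. CCS, 2016.
\bibitem{akl} I. Amir, T. Koren, and R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.
\bibitem{bst} R. Bassily, A. Smith, and A. Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS, 2014.
\bibitem{cly} D. Carmon, R. Livni, and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. AISTATS, 2024.
\bibitem{cgst} C. A. Choquette-Choo, A. Ganesh, T. Steinke, and A. Thakurta. Privacy amplification for matrix mechanisms. arXiv:2310.15526, 2023.
\bibitem{chua} L. Chua et al. Balls-and-bins sampling for DP-SGD. AISTATS, 2025.
\bibitem{dco} A. Dong, W.-N. Chen, and A. \"Ozg\"ur. Leveraging randomness in model and data partitioning for privacy amplification. arXiv:2503.03043, 2025.
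\bibitem{do} A. Dong and A. \"Ozg\"ur. Less random, more private: What is the optimal subsampling scheme for DP-SGD? arXiv:2605.07072, 2026.
\bibitem{dfhprr} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. STOC, 2015.
\bibitem{feldman} V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. NeurIPS, 2016.
\bibitem{fs25} V. Feldman and M. Shenfeld. Privacy amplification by random allocation. NeurIPS, 2025.
\bibitem{fs26} V. Feldman and M. Shenfeld. Efficient privacy loss accounting for subsampling and random allocation. arXiv:2602.17284, 2026.
\bibitem{hlp} G. H. Hardy, J. E. Littlewood, and G. P\'olya. \emph{Inequalities}. Cambridge University Press, second edition, 1952.
\bibitem{klms} T. Koren, R. Livni, Y. Mansour, and U. Sherman. Benign underfitting of stochastic gradient descent. NeurIPS, 2022.
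\bibitem{njn} D. Nagaraj, P. Jain, and P. Netrapalli. SGD without replacement: Sharper rates for general smooth convex functions. ICML, 2019.
\bibitem{ssk} M. Schliserman, U. Sherman, and T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. ALT, 2025.
\end{thebibliography}

\end{document}
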